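\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ups}{\upsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{\bf Logarithmic and Polynomial Convergence Times in\\
Lightly Loaded Hopfield Networks with Self-Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long a Hopfield network of $N$ neurons, storing $p$ random binary
patterns, takes to reach a fixed point. The dynamics is sequential and at zero
temperature, the Hebbian self-interactions are retained, and the initial state
is close to one pattern. For $p\le N/(10\log N)$ the time is at most $2\log N$,
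with high probability. We prove that for $KN/\log N\le p\le\alpha_0N$ it is at
least $N^c$, where $K,\alpha_0,c$ are positive absolute constants. Up to time
$N^c$ the fraction of unstable neurons decays no faster than a power of time.
Logarithmic convergence thus ends when $p$ is of order $N/\log N$. It fails at
every sufficiently small extensive load, although the pattern is recalled
accurately.
\end{abstract}

\tableofcontents

\section{Introduction}

A Hopfield network \cite{hopfield} recalls a stored pattern by relaxing to a
fixed point. The classical rigorous results on this process are of two kinds.
With fewer than a small multiple of $N/\log N$ patterns, the patterns are fixed
points and are reached quickly \cite{mceliece,kp}. At small extensive load
$p=\alpha N$ the patterns are surrounded by energy barriers \cite{newman}, and
nearby states quickly move into a small neighbourhood of the pattern \cite{kp}.
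This leaves open how long the network then keeps moving. Simulations of Hopfield
networks with up to about $10^5$ neurons have been read both as logarithmic
growth of the convergence time \cite{kohring} and as growth with a small power
of $N$ \cite{frolov}. Recent simulations report power laws in time
\cite{persistence}.

Castellanos, Coolen and Viana \cite{ccv}, motivated in part by \cite{kohring},
developed a theory of finite size effects for separable networks with sequential
dynamics and finite $p$. They found zero temperature escape times of order
$\log N$, and observed that self-interactions do not affect the two leading
orders in $N$. They set the saturated regime aside, since there even the
infinite system had no explicit solution. Rigorous theory for such dynamics is
still limited. For instance, \cite{dandi} treats block updates in the
Sherrington-Kirkpatrick model for a bounded number of sweeps. A convergence time
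involves a diverging number of sweeps and a vanishing fraction of the neurons.

In this paper we take the Hebbian model of \cite{ccv} with self-interactions, at
zero temperature, started close to a pattern. We prove that its convergence time
is polynomial in $N$ from $p=KN/\log N$ up to a small extensive load. To our
knowledge no superlogarithmic lower bound was known for a Hopfield network with
random patterns. Our exponent is small and not optimised, and the proof does not
cover the model with $J_{ii}=0$.

The mechanism is a feedback. Each flip perturbs all other fields, so the fields
diffuse with a variance proportional to the number of flips, and neurons that
diffuse across their threshold produce further flips. This picture has been used
heuristically for spin glasses \cite{eastham}. It is also the content of the
H\'ebraud-Lequeux model of amorphous solids \cite{hl}, for which Sollich,
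Olivier and Bresch \cite{sob} obtained a $t^{-2}$ decay of the activity by an
asymptotic expansion. We first describe the network by a single effective neuron,
on times polynomial in $N$. We then show that rapid freezing would force a law of
the H\'ebraud-Lequeux type on the marginally stable neurons. Finally we show that
even approximate solutions of this law cannot freeze rapidly.

\section{The Microscopic Dynamics}

\subsection{Model Definitions and Main Result}

The patterns $\xi^1,\ldots,\xi^p\in\{-1,1\}^N$ have independent unbiased
components, and $\alpha=p/N$. The interactions, local fields and overlaps are
\[
J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu,\qquad
h_i=\sum_jJ_{ij}\sigma_j,\qquad
m_\mu=\frac1N\sum_i\xi_i^\mu\sigma_i .
\]
In particular $J_{ii}=\alpha$. This is the case $A_{\mu\nu}=\delta_{\mu\nu}$,
$\Delta=0$ of \cite{ccv}, without thresholds. Each neuron has an independent
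Poisson clock of rate one. When it rings, $\sigma_i$ is replaced by the sign of
$h_i$, with ties decided by a fair coin. Initially the products
$\xi_i^1\sigma_i(0)$ are independent signs of mean $m(0)$, independent of the
patterns.

We call $\sigma_ih_i$ the stability of neuron $i$. Let $U(t)$ be the fraction of
neurons with negative stability, and $t_{\rm conv}$ the time of the last flip.

\begin{theorem}
There are absolute constants $\alpha_0,c,K>0$ and $m_0<1$ such that, for
$m(0)\in[m_0,1]$, the following hold with probability tending to one as
$N\to\infty$.

\smallskip\noindent
(a) If $p\le N/(10\log N)$, then $t_{\rm conv}\le2\log N$.

\smallskip\noindent
(b) If $KN/\log N\le p\le\alpha_0N$, then
\begin{equation}
U(t)\ge\min\{e^{-K/\alpha},\,t^{-K}\}\qquad\text{for all }0\le t\le N^c,
\label{eq:main}
\end{equation}
and $N^c\le t_{\rm conv}\le KN/\alpha$. Moreover $m_1(t)\ge1-8\alpha^{100}$ for
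$200\log(1/\alpha)\le t\le N^c$.
\end{theorem}

The new statements are (\ref{eq:main}) and the resulting lower bound on
$t_{\rm conv}$. Part (a) and the bound on $m_1$ are continuous time versions of
results in \cite{kp}.

The substitution $\sigma_i\to\xi_i^1\sigma_i$ allows us to take $\xi^1=\one$.
For $a,b\in\mathbb R^N$ we write $\bra a,b\ket=N^{-1}\sum_ia_ib_i$ and
$\|a\|^2=\bra a,a\ket$. The size $|S|$ of a set of neurons is its cardinality
divided by $N$. In other vector spaces $|\cdot|$ is the Euclidean norm. We put
\[
\tilde J=J-\alpha I,\qquad \tilde h=\tilde J\sigma,\qquad L(u)=1+\log(1/u),
\]
and let $Ns(t)$ be the number of flips up to time $t$. In proofs, $C$ and $c$ are
positive absolute constants that may change from line to line. The standard
normal distribution function is $\Phi$.

\subsection{Simple Relations}

We use Bernstein's inequality, net arguments and the usual bounds on singular
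values of random matrices, all of which can be found in \cite{vershynin}.

\begin{lemma}\label{lem:matrix}
Let $\alpha\le\alpha_0$. With probability tending to one:

\noindent(i) $\|J\|_{\rm op}\le C$.

\noindent(ii) $|\bra a,\tilde Jb\ket|\le C\sqrt{uL(u)}\,\|a\|\|b\|$ whenever $a$
and $b$ have supports of size at most $u\le1$.

\noindent(iii) The set $\{i:(J\one)_i<\frac12\}$ is empty if
$p\le N/(10\log N)$, and otherwise has size at most $\alpha^{100}$.

\noindent(iv) $\max|\tilde J_{ij}|\le N^{-1/2}\log N$, and the matrix
$(N\tilde J_{ij}^2-\alpha)$ has operator norm at most $N^{0.9}$.
\end{lemma}

\begin{proof}
Item (i) is standard. For fixed unit vectors, Bernstein's inequality bounds the
deviation of $\bra a,Jb\ket$ from its mean by $C(\sqrt{\alpha x}+x)$, except with
probability $2e^{-xN}$. Taking $x=CuL(u)$ and a union bound over supports and
nets gives (ii). Here we may argue before the substitution $\xi^1=\one$.

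The same bound for patterns $2,\ldots,p$ shows that all sets $S$ of size
$u=\lceil\alpha^{100}N\rceil/N$ obey
\[
\bra1_S,J\one\ket\ge u-Cu\sqrt{\alpha L(u)}-Cu^{3/2}L(u)>u/2 .
\]
This is the second half of (iii). The first half follows from Hoeffding's bound
$\Prob[(J\one)_i<\frac12]\le e^{-N/8p}$.

Hoeffding's inequality also bounds the entries in (iv). For $i\ne j$ put
\[
Y_{ij}=NJ_{ij}^2-\alpha=\frac2N\sum_{\mu<\nu}\xi_i^\mu\xi_i^\nu\xi_j^\mu\xi_j^\nu,
\]
and let $Y_{ii}=0$. A cycle on four distinct vertices contributes
$\binom p2(2/N)^4$ to $\Ex\operatorname{Tr}Y^4$. The remaining $O(N^3)$ terms are
bounded. So $\Ex\operatorname{Tr}Y^4=O(N^3)$, and Markov's inequality applies.
\end{proof}

We assume these properties from now on. A flip of neuron $i$ raises
$\bra\sigma,J\sigma\ket$ by
\begin{equation}
\frac4N(\alpha-\sigma_ih_i)\ge\frac{4\alpha}N .
\label{eq:energy}
\end{equation}
Hence there are at most $CN/\alpha$ flips. Until the last one they occur at total
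rate at least $\frac12$, which gives the upper bound on $t_{\rm conv}$ in (b).

\begin{lemma}\label{lem:osc}
Let $D^2\ge CuL(u)$.

\noindent(i) If $|f_i|\le2$ and $f$ has support of size at most $u$, then
$|\{i:|(\tilde Jf)_i|>D\}|\le Cu^2L(u)/D^2$.

\noindent(ii) In a time interval with at most $uN$ flips, the set of neurons
whose $\tilde h_i$ oscillates by more than $D$ has size at most $Cu^2L(u)/D^2$.

\noindent(iii) If $\alpha^2\ge CuL(u)$, at most $CNu^2L(u)/\alpha^2$ flips in such
an interval are made by a neuron that has already flipped in it.
\end{lemma}

\begin{proof}
We may take $uN$ to be an integer. A subset of size $q\le u$ of the set in (i)
obeys $qD\le C\sqrt{uL(u)}\sqrt{qu}$, by Lemma~\ref{lem:matrix}(ii). Thus
$q\le Cu^2L(u)/D^2<u$, which proves (i).

Next divide the sequence of flips dyadically. At level $j$ there are at most
$2^j$ pieces, each with at most $2^{1-j}uN$ flips. Call a pair (neuron, piece)
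large if the piece changes the neuron's $\tilde h_i$ by more than $cD2^{-j/4}$.
By (i), the number of large pairs is at most
\[
CN\sum_j2^j\,4^{-j}u^2(L(u)+j)\,2^{j/2}D^{-2}\le CNu^2L(u)/D^2 .
\]
A run of consecutive flips is a union of at most two pieces from each level. So a
run that changes $\tilde h_i$ by more than $D$ contains a piece that is large for
$i$. This gives (ii). Between successive flips of neuron $i$, the field
$\tilde h_i$ crosses the interval $[-\alpha,\alpha]$. These crossings occupy
disjoint runs, which gives (iii).
\end{proof}

\subsection{The Initial Stage of Recall}

Let $e(t)$ be the fraction of neurons equal to $-1$. We have
$h=J\one+\alpha(\sigma-\one)+\tilde J(\sigma-\one)$. By the two lemmas, there is
an absolute $e_1>0$ such that, whenever $e\le e_1$,
\begin{equation}
|\{i:h_i\le0\}|\le\alpha^{100}+e/4,\qquad\text{and so}\qquad
U\ge3e/4-\alpha^{100}.
\label{eq:Ue}
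\end{equation}
The drift of $e$ is then at most $\alpha^{100}-3e/4$. We take $m_0=1-e_1/2$, with
$e_1\le1/8$, and fix the time horizon
\[
T=N^{1/10^6}.
\]
The martingale parts of the numbers of upward and downward flips, divided by $N$,
have variance at most $T/N$. By Doob's inequality they stay below $N^{-1/4}$ on
$[0,T]$, with probability tending to one. In particular $e$ stays below $e_1$.

In case (a) the term $\alpha^{100}$ is absent. The expected number of errors, on
the event that $e$ has stayed below $e_1$, is then at most $N\exp(-3t/4)$. This
tends to zero at $t=2\log N$, and $\one$ is a fixed point. Part (a) follows.

From now on $1/\log N\le\alpha\le\alpha_0$. The drift bound gives
$e(t)\le e(0)\exp(-t/2)+3\alpha^{100}$. So $e\le4\alpha^{100}$ on $[t_1,T]$, where
$t_1=200\log(1/\alpha)$. This is the asserted bound on $m_1$. On $[t_1,T]$ the
quantity $\bra\sigma,J\sigma\ket$ varies by at most $C\alpha^{50}$, so
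(\ref{eq:energy}) gives
\begin{equation}
s(T)-s(t_1)\le u_0:=\alpha^{40}.
\label{eq:late}
\end{equation}
Integrating (\ref{eq:Ue}) shows that at most $N/8$ downward flips occur before
$t_1$. Therefore
\begin{equation}
|S_0|\ge\tfrac12,\qquad S_0=\{i:\sigma_i(t)=1\text{ for all }t\le T\}.
\label{eq:S0}
\end{equation}

\section{Description via an Effective Neuron}

\subsection{Discretisation of Time}

Let $\tau_0$ be the smaller of $T$ and the first time at which $U<1/T$. Before
$\tau_0$, few updates are close to being ties.

\begin{lemma}\label{lem:ties}
For $N^{-1/10}\le\lambda\le1$ and patterns as in Lemma~\ref{lem:matrix},
\[
\Ex\int_0^{\tau_0}|\{i:|h_i(t)|\le\lambda\}|\,dt\le C\lambda T^2/\alpha .
\]
\end{lemma}

\begin{proof}
Choose a convex $F$ with $F(0)=0$, $|F'|\le C$, $F''\le C/\lambda$ and
$|F'''|\le C/\lambda^2$, such that $F''\ge1/\lambda$ within distance $\lambda$ of
$\pm\alpha$. Let $w_j\in[0,1]$ be the flip rates. By Taylor's formula, the drift
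of the bounded observable $\bra\one,F(\tilde h)\ket$ is
\[
-2\bra F'(\tilde h),\tilde J(w\sigma)\ket
+\frac2N\sum_{ij}F''(\tilde h_i)\tilde J_{ij}^2w_j+O(1)
=2\alpha\bra\one,F''(\tilde h)\ket\bra\one,w\ket+O(1).
\]
Here we used Lemma~\ref{lem:matrix}(i) and (iv). Now integrate up to $\tau_0$ and
use $\bra\one,w\ket\ge1/T$.
\end{proof}

Put
\[
\eps=T^{-40},\qquad\theta=T^{-400},\qquad R=\lceil T/\theta\rceil+1 .
\]
Grid times are the multiples of $\theta$. We write $\lfloor t\rfloor$ for the last
grid time not exceeding $t$, and call the intervals between grid times blocks.
The history of a neuron is the sequence of its states at grid times.

A ring of neuron $i$ at time $t$ is irregular if $|h_i(t-)|\le2\theta^{1/3}$ or
$|h_i(t-)-h_i(\lfloor t\rfloor)|>\theta^{1/3}$. At a regular ring the outcome is
the sign of $h_i(\lfloor t\rfloor)$, and this field exceeds $\theta^{1/3}$ in
modulus. Note that $\Ex\|h(t)-h(\lfloor t\rfloor)\|^2\le C\theta$.
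Lemma~\ref{lem:ties}, Markov's inequality and a Poisson tail bound show that,
with probability tending to one, up to time $\tau_0$:
\begin{equation}
\begin{array}{l}
\text{at most $T^{-100}N$ rings are irregular;}\\
\text{at most $T^{-16}N$ rings have $|h_i(t-)|\le2\sqrt\eps$;}\\
\text{every block contains at most $2\theta N$ rings.}
\end{array}
\label{eq:regular}
\end{equation}

\subsection{Definition and Properties}

An effective neuron has four independent sources of randomness. These are an
initial sign of mean $m(0)$, a Poisson clock, a standard Gaussian vector $g$ in a
Euclidean space $\mathcal E$, and a vector $\zeta$ of independent unbiased signs.
At grid times its field is
\begin{equation}
\hat h(t)=g\cdot y(t)+\zeta\cdot\bar m(t)+k_t(\hat\sigma)+\alpha\hat\sigma(t).
\label{eq:eff}
\end{equation}
Here $y(t)$ and $\bar m(t)$ are given vectors, and $k_t$ is a given affine function
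of the history up to $t$. The neuron flips between $t$ and $t+\theta$ if and only
if its clock rings in that block and $\hat\sigma(t)\hat h(t)<0$. We write
$k_t(\sigma)\in\mathbb R^N$ for the result of applying $k_t$ to the $N$ histories
in the real network.

\begin{proposition}\label{prop:eff}
With probability tending to one, the realisation of the network admits parameters
$y(t),\bar m(t),k_t$, for grid times $t\le\tau_0$, and a linear isometry
$\iota:(\mathbb R^N,\|\cdot\|)\to\mathcal E$, with the following properties.

\smallskip\noindent
(E1) The norms $|y(t)|$, $|\bar m(t)|$ and $\|k_t(\sigma)\|$ are at most $C$, and
\[
|y(t)-\sqrt\alpha\,\iota\sigma(t)|\le Ce(t)\sqrt{L(e(t))}+C\eps .
\]
If $u=|s(t)-s(t')|\le1$, then each of
\[
|y(t)-y(t')-\sqrt\alpha\,\iota(\sigma(t)-\sigma(t'))|,\qquad
|\bar m(t)-\bar m(t')|,\qquad\|k_t(\sigma)-k_{t'}(\sigma)\|
\]
is at most $Cu\sqrt{L(u)}+C\eps$.

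\smallskip\noindent
(E2) Let $Q_t$ be the projection on the span of the $y(t')$ with $t'\le t$. If $f$
is orthogonal to all $\sigma(t')$ with $t'\le t$, then
$\sqrt\alpha\,|Q_t\iota f|\le C\eps\|f\|$.

\smallskip\noindent
(E3) There are fields $H_i(t)$ with $\max_t|H_i(t)-h_i(t)|\le\eps$ for all but
$\eps N$ neurons, such that the following holds. Take any Boolean formula of
length at most $R^3$ whose atoms are affine inequalities in the states, fields and
ring indicators of a neuron. Its probability for the effective neuron differs by
at most $C\eps$ from its frequency in the network, evaluated with the fields $H_i$.

\smallskip\noindent
(E4) With probability at least $1-T^{-15}$, the effective neuron has
$|\hat h(t)|>\sqrt\eps$ at the start of every block in $[0,\tau_0]$ in which it
rings.
\end{proposition}

The parameters depend on the realisation. We do not need them to converge, so we
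never have to propagate errors through a mean-field equation. This is what makes
polynomial times accessible.

\subsection{Binary versus Gaussian Patterns}

We first introduce an auxiliary algorithm. It is specified by a \emph{label},
consisting of a number of steps at most $R$, a set $\Lambda\subset\{2,\ldots,p\}$
with at most $N^{1/3}$ elements, and a list of at most $2T^{-100}N$ pairs (neuron,
step). There are at most $\exp(NT^{-99})$ labels.

Fix a label. Let $X$ be the $N\times p'$ matrix of the patterns outside
$\Lambda\cup\{1\}$. The \emph{side information} consists of the initial state, the
clocks and the patterns in $\Lambda$. At step $b$, in state $\sigma^b$, the
algorithm computes
\[
y^b=N^{-1}X^{\sf T}\sigma^b+\theta N^{-1/2}\nu^b,\qquad
\mathsf h^b=Xy^b+\theta\tilde\nu^b,
\]
with fresh standard Gaussian vectors $\nu^b,\tilde\nu^b$. Each neuron that rings
in block $b$ takes the sign of its component of
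$\mathsf h^b+\sum_{\mu\in\Lambda\cup\{1\}}m_\mu(\sigma^b)\xi^\mu$. The neurons
listed for this step are then reversed, which gives $\sigma^{b+1}$.

The \emph{transcript} is $\omega=(\sqrt Ny^b,\mathsf h^b)_b$. We call it
\emph{spread} if $|y^b|\le C$ and $\max_\mu|y^b_\mu|\le2N^{-1/8}$ for all $b$.

\begin{lemma}\label{lem:compare}
Given the label and the side information, the density of a spread transcript is
at most $\exp(N^{9/10})$ times its density when $X$ has independent standard
Gaussian entries.
\end{lemma}

\begin{proof}
The transcript determines all $\sigma^b$ and $y^b$. For $z=(z^b,\tilde z^b)_b$
define
\[
(Az)_{i\mu}=\theta^{-1}\sum_b\big[N^{-1/2}\sigma^b_iz^b_\mu+\tilde z^b_iy^b_\mu\big].
\]
By Fourier inversion, the two densities are the same constant times
\[
\int dz\;e^{-z\cdot z/2-\mathrm iz\cdot\omega/\theta}\prod_{i\mu}\psi\big((Az)_{i\mu}\big),
\]
with $\psi(x)=\cos x$ and $\psi(x)=e^{-x^2/2}$ respectively. Shift $z$ by
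$-\mathrm i(I+A^{\sf T}A)^{-1}\omega/\theta$. The Gaussian integrand then becomes
positive.

For real $u,w$ we have $|\cos(u-\mathrm iw)|^2=\cosh^2w-\sin^2u\le e^{w^2}$. If
$|u|\le1$ and $a=\min(w^2,1)$, we also have
\[
e^{-w^2}(\cosh^2w-\sin^2u)\le1-ca^2-u^2+u^4+au^2\le e^{-u^2+Cu^4}.
\]
Call row $i$ large if $\max_b|\tilde z_i^b|>N^{1/40}$, and column $\mu$ large if
$\max_b|z_\mu^b|>N^{2/5}$. Since $R\theta^{-2}\le N^{1/200}$, the entries of $Az$
outside large rows and columns are at most $N^{-1/11}$ in modulus.

Fix the sets of large rows and columns, with $j$ and $k$ elements. Let $A_0z$ be
$Az$ with these rows and columns set to zero, and put $\beta=CN^{-2/11}$. The
corresponding region of $z$ contributes to the ratio of the densities at most
\[
\left[\frac{\det(I+A^{\sf T}A)}{\det(I+(1-\beta)A_0^{\sf T}A_0)}\right]^{1/2}
\Prob[z\text{ lies in the region}],
\]
where $z$ is a centred Gaussian vector with covariance at most $I$. An exponential
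moment bounds the probability by
$(2^Re^{-N^{1/20}/4})^j(2^Re^{-N^{4/5}/4})^k$. The logarithm of the ratio of
determinants is at most
\[
4\beta NR+\|A-A_0\|_F^2\le4\beta NR+CR\theta^{-2}(j+kN^{3/4}).
\]
The sum over all sets of rows and columns is therefore at most
$2\exp(2\beta NR)\le\exp(N^{9/10})$.
\end{proof}

\subsection{Derivation of the Effective Neuron}

\begin{proof}[Proof of Proposition~\ref{prop:eff}]
\emph{Gaussian patterns.} Fix a label and let $X$ be Gaussian. We use the
conditioning method of \cite{bolthausen,bm}. Let $v_b$ and $w_b$ be the Euclidean
orthonormal vectors obtained from the $\sigma^b$ and the $y^b$ by the Gram-Schmidt
process, omitting $v_b$ when $\sigma^b$ adds no new direction. Reveal
$X^{\sf T}v_b$ and then $Xw_b$, in order of $b$.

At each stage the part of $X$ orthogonal to all directions used so far is still
standard Gaussian. Let $g_b'$ be the component of $X^{\sf T}v_b$ orthogonal to the
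earlier $w$'s, plus an auxiliary standard Gaussian vector in their span. Let $g_b$
be the component of $Xw_b$ orthogonal to the $v$'s up to $v_b$, plus an auxiliary
standard Gaussian vector in their span. Collect these vectors as the columns of
matrices $V,W,G,G'$. Then
\begin{equation}
XW=G+V(G'^{\sf T}W+E),\qquad X^{\sf T}V=G'+W(G^{\sf T}V+E^{\sf T}).
\label{eq:cond}
\end{equation}
Here $E_{ba}=-g_b'\cdot w_a$ for $a<b$ and $E_{ba}=-v_b\cdot g_a$ for $a\ge b$, so
$E$ consists of the auxiliary coordinates. After padding for omitted steps, each
of $G$, $G'$ and $E$ has independent standard Gaussian entries and is independent
of the side information.

Except with probability $e^{-c\eps^2N}$, the following statements hold.
\begin{itemize}
\item[1.] All noise vectors have Euclidean norm at most $2\sqrt N$, and
$\|E\|_F\le\eps\sqrt N$. The singular values of $G'/\sqrt N$ are within $C\eps$ of
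$\sqrt\alpha$.
\item[2.] We have $|G^{\sf T}\one|/N\le\eps$. For every $f\in\{0,\pm1\}^N$ with
support of size $u$, we have $|G^{\sf T}f|/N\le Cu\sqrt{L(u)}+C\eps$. The latter
bound also holds for the matrix of patterns in $\Lambda$.
\item[3.] Drive (\ref{eq:eff}) with the $N$ data sets consisting of row $i$ of $G$,
the components $(\xi^\mu_i)_{\mu\in\Lambda}$, the initial state and the clock of
neuron $i$. For all parameters and all formulae as in (E3), frequency and
probability differ by at most $\eps$.
\end{itemize}
Items 1 and 2 follow from subgaussian tails and union bounds. For item 3 we use
the Vapnik-Chervonenkis inequality \cite{vc}. It bounds the failure probability by
$4\Pi e^{-\eps^2N/8}$, where $\Pi$ is the largest number of subsets that the events
cut from $2N$ data points. We count as in \cite{baum}. Once the earlier updates are
fixed, each update and each atom is a half-space in at most $C(R+N^{1/3})$
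variables. Hence $\log\Pi\le CR^3(R+N^{1/3})\log N\le\sqrt N$.

\emph{Return to the network.} Call a combination of side information and transcript
bad if, given it, items 1--3 have conditional probability zero in the Gaussian
model. Bad combinations have Gaussian probability at most $e^{-c\eps^2N}$. By
Lemma~\ref{lem:compare}, the probability for binary patterns that some label
produces a bad combination with a spread transcript is at most
\[
\exp(NT^{-99}+N^{9/10}-cNT^{-80})\to0 .
\]

With probability tending to one, some label reproduces the real network at grid
times up to $\tau_0$, with a spread transcript. Indeed, let $\Lambda$ consist of
the $\mu\ge2$ for which $|m_\mu|>N^{-1/8}$ at one of these times. Since
$\sum_\mu m_\mu^2\le C$, it has at most $CRN^{1/4}$ elements. The noise changes each
field vector by at most $C\theta$ in norm. It therefore changes at most
$CNR\theta^{4/3}\le T^{-100}N$ individual fields by $\theta^{1/3}$ or more. By
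(\ref{eq:regular}), the list has room for all necessary corrections.

The combination produced by this label is not bad. So there is a realisation of
the Gaussian model with the same transcript and side information that satisfies
items 1--3. We use it to define the parameters.

\emph{The parameters.} For $t=b\theta$ put $y(t)=y^b$ and
$\bar m(t)=(m_\mu(t))_{\mu\in\Lambda}$. Define
\[
\Gamma f=N^{-1}G'V^{\sf T}f,\qquad Zf=N^{-1}WG^{\sf T}f .
\]
On the span of the $\sigma^b$, item 1 gives $\Gamma=\sqrt\alpha\,\iota+O(\eps)$ for an
isometry $\iota$. Extend $\iota$ by mapping the orthogonal complement into new
dimensions. This defines $\mathcal E\supset\mathbb R^{p'}$.

By construction, $Xy^b-GW^{\sf T}y^b$ is a linear combination of the states up to
$\sigma^b$. Adding $m_1(t)\one-\alpha\sigma^b$ to this combination defines $k_t$. Let
$\Gamma^*$ be the adjoint of $\Gamma$. From (\ref{eq:cond}) we obtain
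\[
y(t)=\Gamma\sigma(t)+Z\sigma(t)+O(\eps),\qquad
k_t(\sigma)=m_1(t)\one+\Gamma^*Z\sigma(t)+O(\eps).
\]
Item 2 now gives (E1). If $a\le b<b'$, then $w_a\cdot g'_{b'}=-E_{b'a}$, which gives
(E2).

Let $H_i(t)$ be the right side of (\ref{eq:eff}), evaluated with the data and the
real history of neuron $i$. Here row $i$ of $G$ stands for the coordinates
$g\cdot w_a$. Then $\|H(t)-h(t)\|\le C\theta$. All but $CT^{-100}N$ neurons have only
regular rings and satisfy $\max_t|H_i(t)-h_i(t)|<\theta^{1/3}$. By induction on time,
each of these follows the effective rule exactly. Thus item 3 gives (E3), and
(\ref{eq:regular}) gives (E4).
\end{proof}

\section{Consequences of Rapid Freezing}

Fix a realisation with all the properties obtained so far. From here on,
probabilities refer to the effective neuron. We choose a small absolute constant
$\eta>0$, and then $\alpha_0$ small and $K_1$ large in terms of $\eta$. Throughout
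this section we suppose that, for some $\ups$,
\begin{equation}
1/T\le\ups\le e^{-K_1/\alpha},\qquad
U(t)<\ups\ \text{ for some }t\le\ups^{-\eta}.
\label{eq:freeze}
\end{equation}
This will lead to a contradiction.

Put $\cL=\log(1/\ups)$, and write $a\lesssim b$ for $a\le C\cL^Cb$. This notation
absorbs powers of $1/\alpha$. The errors in Proposition~\ref{prop:eff} are
$O(\ups^{15})$, which is negligible on all scales below.

Let $t_*$ be the first time with $U<\ups$, rounded down to the grid. By
(\ref{eq:Ue}), (\ref{eq:regular}) and (E3),
\begin{equation}
e(t_*)\le3\alpha^{100},\qquad
\Prob[\hat\sigma(t_*)\hat h(t_*)<-2\eps]\le2\ups .
\label{eq:terminal}
\end{equation}
Let $q(t)=s(t_*)-s(t)$ measure the remaining flips. For a scale
$\frac12\ups^{1/2}\le r\le\ups^{1/4}$, let $t_r$ be the first grid time with
$q(t)\le r$.

\subsection{The Supply of Marginal Neurons}

Let $2\sqrt\alpha\,x^+(t)$ be the field (\ref{eq:eff}) evaluated on the history that
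is identically $+1$. By (\ref{eq:S0}), the bounds on $k_t(\sigma)$ in (E1) also hold
for the value of $k_t$ on this history. By (E1) and (\ref{eq:terminal}),
$y(t_*)/\sqrt\alpha=\iota\sigma(t_*)+O(\alpha^{90})$. So $x^+(t_*)$ is a Gaussian of
variance close to $\frac14$, plus an independent term that is at most
$C/\sqrt\alpha$ in modulus with probability at least $\frac12$.

Consider the event
\[
\mathcal A_r=\{\hat\sigma=1\text{ up to time }t_r,\quad x^+(t_*)\le-\sqrt r\}.
\]
On it the neuron flips after $t_r$ or is unstable at $t_*$ as in
(\ref{eq:terminal}). Hence
\begin{equation}
\Prob[\mathcal A_r]\le2r .
\label{eq:Aupper}
\end{equation}
Round $t_1$ up to the grid. If $t_r\le t_1$, requiring that the clock does not ring
before $t_1$ gives $\Prob[\mathcal A_r]\ge e^{-C/\alpha}$. For large $K_1$ this
contradicts (\ref{eq:Aupper}). Thus $t_r>t_1$, and $q(t_r)$ is within $2\theta$ of
$r$. We replace each scale by $q(t_r)$, so that $q(t_r)=r$.

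\begin{lemma}\label{lem:supply}
(i) $\Prob[\mathcal A_r,\ \frac12\sqrt r\le x^+(t_r)\le4\sqrt r]\ge\ups^\eta r$.

\noindent(ii) If $r$ and $\rho=r^{0.98}$ are scales, then
$t_r-t_\rho\ge2\log(\rho/r)$.
\end{lemma}

\begin{proof}
Order the neurons that flip in $(t_1,t_*]$ by their last flip, starting with the
latest. Let $F_k$ be the set of the first $k$. The variables
$B(k/N)=-g\cdot\iota(\sigma(t_*)1_{F_k})$ have independent Gaussian increments of
variance $1/N$. With extra randomness we extend them to a standard Brownian motion
on $[0,u_0]$. For $t_1\le t\le t_*$ write
\[
x^+(t)=x^+(t_*)+B(q(t))+\mathcal R(t).
\]
By (\ref{eq:late}), (E1) and Lemma~\ref{lem:osc}(iii), the mean and the subgaussian
norm of $\mathcal R(t)$ are at most
\[
C\alpha^{-1}\big(q\sqrt{L(q)}+\eps\big)\le q^{0.9}+\ups,\qquad q=q(t)\le\alpha^{40}.
\]
Put $\phi(u)=C\sqrt\cL\,u^{0.9}$. The clock is independent of $\mathcal R$, and
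$t_*\le1/\ups$. So, except with probability $\ups^3$,
\begin{equation}
|\mathcal R(t)|\le\phi(q(t))+\sqrt r/10
\label{eq:remainder}
\end{equation}
at $t_r$ and at the start of every block after $t_1$ that contains a ring.

Let $\mathcal B$ be an event for $B$ and the clock after $t_1$, with probability
$P\ge\ups$. We claim that, with probability at least $\ups^{\eta/2}\sqrt r\,P$, all of
the following occur:
\begin{itemize}
\item $\hat\sigma(0)=1$, and there is no ring before $t_1$;
\item $\mathcal B$ holds with $B-\phi$ in place of $B$;
\item $-2\sqrt r\le x^+(t_*)\le-\sqrt r$, and (\ref{eq:remainder}) holds.
\end{itemize}
The first item is independent of the others and costs a factor $e^{-C/\alpha}$. The
Cameron-Martin norm of $\phi$ obeys $|\phi|^2\le C\alpha^{32}\cL$. By the
Cameron-Martin formula and Jensen's inequality, the second item has probability at
least
\[
P\exp\big(-|\phi|\sqrt{2\log(1/P)}-|\phi|^2/2\big)\ge P\,\ups^{C\alpha^{16}}.
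\]
The Gaussian component of $x^+(t_*)$ that is determined by $B$ has variance at most
$\alpha^{40}$. It is at most $3\alpha^{20}\sqrt\cL$ in modulus, except with
probability $\ups^3$. For such $B$, the conditional density of $x^+(t_*)$ on $[-1,0]$
is at least $\exp(-C/\alpha-C\alpha^{40}\cL)$. The claim follows for small
$\alpha_0$ and large $K_1$.

For (i), let $\mathcal B$ require $3\sqrt r\le B(r)\le4\sqrt r$ and $B\ge\frac52\sqrt r$
on $[r,u_0]$. The reflection principle gives $P\ge c\sqrt r$. The three items keep
$x^+$ positive at all rings before $t_r$. Since $\phi(r)\le\sqrt r/10$, they also
place $x^+(t_r)$ in the required interval.

For (ii), let $\mathcal B$ require $B\ge\frac52\sqrt r$ on $[\rho,u_0]$, and
$B(q(t))\ge\frac52\sqrt r$ at the start of each block in $[t_\rho,t_r)$ that contains
a ring. The first requirement has probability at least $c\sqrt\rho$. Given $B$, the
second has probability $e^{-\vartheta}$, where $\vartheta$ is the total length of
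the blocks in $[t_\rho,t_r)$ at which the inequality fails.

Shift $B$ by the function that equals $\sqrt u+\frac52\sqrt r$ on $[r,\rho]$ and is
linear on $[0,r]$. The relative entropy of this shift is at most
$\frac18\log(\rho/r)+C$. After the shift, $\vartheta$ has mean
$\Phi(-1)(t_r-t_\rho)$. Jensen's inequality gives
\[
\Ex e^{-\vartheta}\ge c(r/\rho)^{1/8}e^{-0.16(t_r-t_\rho)}.
\]
Both requirements are increasing in the independent increments of $B$, so they are
positively correlated by Harris' inequality \cite{harris}. If (ii) were false, we
would get $P\ge c\sqrt r(\rho/r)^{0.055}$. The claim would then give
$\Prob[\mathcal A_r]\ge c\,\ups^{\eta/2}r(\rho/r)^{0.055}$. For small $\eta$ this
contradicts (\ref{eq:Aupper}).
\end{proof}

\subsection{Loss of Memory}

Let $\osc_\rho$ be the oscillation of $\hat h-\alpha\hat\sigma$ over the grid times in
$[t_\rho,t_*]$. Lemma~\ref{lem:osc} and (E3) give
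\begin{equation}
\Prob[\osc_\rho>D]\lesssim\rho^2/D^2\qquad(\rho^{0.49}\le D\le1).
\label{eq:osc}
\end{equation}
Once a neuron has flipped in this interval, its stability is at least
$2\alpha-\osc_\rho$.

In the rest of this section $r$ is either $\sqrt\ups$ or $2\sqrt\ups$, and
$D=r^{0.46}$. We call the neuron \emph{marginal} if $|\hat h(t_r)|\le D$. We show that
marginal neurons account for almost all remaining flips, and that the history of a
neuron does not predict whether it is marginal.

\begin{lemma}\label{lem:deep}
The probability that the neuron is not marginal, but has negative stability at some
grid time in $[t_r,t_*]$, is $\lesssim r^{1.02}$.
\end{lemma}

\begin{proof}
If the stability at $t_r$ exceeds $D$, the event requires $\osc_r>D$. This has
probability $\lesssim r^{1.08}$.

Suppose the stability at $t_r$ is below $-D$, and put $\rho=r^{0.98}$. Except with
probability $\lesssim r^{1.04}$, we have $\osc_\rho\le D/4$. The neuron then had
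stability below $-D/2$ throughout $[t_\rho,t_r]$, and its clock did not ring there.

A neuron with stability below $-D/2$ at $t_\rho$ flips later, or has $\osc_\rho>D/4$,
or is unstable at $t_*$ as in (\ref{eq:terminal}). This has probability at most
$2\rho$. By Lemma~\ref{lem:supply}(ii), the absence of rings costs an independent
factor of at most $(r/\rho)^2$. The product is $2r^{1.02}$.
\end{proof}

\begin{lemma}\label{lem:memory}
For every set $\mathcal H$ of histories up to $t_r$,
\[
\Prob[\mathcal H,\ \text{marginal}]\le r^{0.1}\,\Prob[\mathcal H]+r^{1.3}.
\]
\end{lemma}

\begin{proof}
We construct a shift of $g$ that preserves the history and moves the field at $t_r$.
Put $\rho=r^{2/3}$. Consider the real neurons that have history $+1$ up to $t_\rho$,
flip exactly once in $(t_\rho,t_*]$, and do so by time $t_r$. By
Lemma~\ref{lem:supply}(i) at scale $\rho$, together with (\ref{eq:terminal}), (E3)
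and Lemma~\ref{lem:osc}(iii), they form a set of size at least
$\frac12\ups^\eta\rho$.

Let $n(t)$ be the size of the part of this set that has flipped by time $t$. Choose a
grid time $t_0\in[t_\rho,t_r]$ that minimises $n(t)-\frac14\ups^\eta s(t)$. Then
\[
n(t)-n(t_0)\ge\tfrac14\ups^\eta[s(t)-s(t_0)]\quad(t_0\le t\le t_r),\qquad
n(t_r)-n(t_0)\ge\tfrac14\ups^\eta\rho .
\]
Put $f_i=-(k/N)^{-1/4}$ on the $k$-th neuron of the set to flip after $t_0$. On $S_0$
let $f$ be the constant that makes $\bra f,\one\ket=0$, and elsewhere let $f=0$. Then
$\|f\|^2\le3\sqrt\rho$, and $f$ is orthogonal to $\sigma(t)$ for grid times $t\le t_0$.
For $t_0\le t\le t_r$,
\[
\bra f,\sigma(t)\ket\ge2[n(t)-n(t_0)]^{3/4}.
\]
Let $v=\iota f/\|f\|$. By (E2), $|v\cdot y(t)|\le C\eps/\sqrt\alpha<\sqrt\eps$ for
$t\le t_0$. For $t_0\le t\le t_r$ and $u=s(t)-s(t_0)$, property (E1) gives
\[
v\cdot y(t)\ge\sqrt\alpha\,\rho^{-1/4}[n(t)-n(t_0)]^{3/4}-Cu\sqrt{L(u)}-C\eps/\sqrt\alpha .
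\]
The first term is at least twice the second in modulus. So $v\cdot y(t)>-\sqrt\eps$ on
this interval, and $v\cdot y(t_r)\ge r^{0.34}$ for small $\eta$.

Call an outcome good if the neuron is marginal, does not flip in $[t_\rho,t_r]$, has
the margins in (E4), and obeys $|g\cdot v|\le3\sqrt\cL$. A marginal neuron that
flipped in $[t_\rho,t_r]$ has $\osc_\rho>\alpha$. By (\ref{eq:osc}), marginal outcomes
that are not good have probability at most $r^{1.3}$.

In a good outcome, replace $g$ by $g+a\hat\sigma(t_r)v$ with $0\le a\le1$. By induction
on time, the history up to $t_r$ is unchanged. Before $t_0$ the fields move by less
than their margins. From $t_0$ on, the stability decreases by less than its margin.

Now fix a history and all randomness other than $g\cdot v$. The good values of
$g\cdot v$ with this history lie in an interval of length $2D/r^{0.34}=2r^{0.12}$. If
there is such a value, the same history occurs on an adjoining interval of length
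$\cL^{-1/2}$. The Gaussian density is comparable on the two intervals. The ratio of
their probabilities is thus at most $C\sqrt\cL\,r^{0.12}\le r^{0.1}$. Integrate, and
sum over $\mathcal H$.
\end{proof}

\subsection{Derivation of the Diffusion Law}

Let $\mu$ be a finite measure on $\mathbb R$, and let $\hat s$ be a nondecreasing
Lipschitz map of $[0,\tau]$ onto $[0,1]$. Consider particles that start from $\mu$,
move as $X_t=X_0+B(\hat s(t))$ with $B$ a standard Brownian motion, and are killed at
rate one while $X_t<0$. Let $V(t)$ be the mass of living particles with $X_t<0$. We
call this a \emph{$(\delta,M)$-system} if
\begin{equation}
\begin{gathered}
|\hat s'(t)-V(t)|\le\delta\ \text{ for almost all }t,\qquad
V(\tau)\le\delta,\qquad\tau\le M,\\
\int e^{-x^2/2+2|x|}\,\mu(dx)\le M,\qquad\mu([\tfrac12,4])\ge1/M .
\end{gathered}
\label{eq:system}
\end{equation}

\begin{proposition}\label{prop:diffusion}
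Under (\ref{eq:freeze}) there is a $(\delta,M)$-system with $\delta=\ups^{0.0015}$ and
$M=2\ups^{-\eta}$.
\end{proposition}

\begin{proof}
\emph{Fresh noise.} For grid times $t\in[t_r,t_*]$ put
\[
x(t)=\frac{\hat\sigma(t_r)\hat h(t)}{2\sqrt{\alpha r}},\qquad
Y(t)=\frac{\hat\sigma(t_r)\,g\cdot(I-Q_{t_r})y(t)}{2\sqrt{\alpha r}},\qquad
\bar s(t)=\frac{s(t)-s(t_r)}r .
\]
By symmetry, the Gaussian process $Y$ is independent of $Q_{t_r}g$, $\zeta$, the
initial state and the clock. These determine the evolution up to $t_r$.

Let $f$ be a unit vector in the span of the states $\sigma(t')$ at grid times
$t'\le t_r$. Its entries are a linear function of the histories, and the set
$\{|f|>r^{-0.49}\}$ has size at most $r^{0.98}$. By Lemmas~\ref{lem:deep} and
\ref{lem:memory} and (E3), the part of this set on which $\sigma(t)\ne\sigma(t_r)$ has
size $\lesssim r^{1.02}$. Using Cauchy-Schwarz on this part, and the bound on $|f|$
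elsewhere, we find
\[
|\bra f,\sigma(t)-\sigma(t_r)\ket|\lesssim r^{0.51}.
\]
With (E1) and (E2) this gives $|Q_{t_r}(y(t)-y(t_r))|\lesssim r^{0.51}$. With (E1) and
Lemma~\ref{lem:osc}(iii) it then gives
\begin{equation}
\big|\Ex\,Y(t)Y(t')-\min(\bar s(t),\bar s(t'))\big|\le r^{0.01}.
\label{eq:cov}
\end{equation}

For a neuron that does not flip in $[t_r,t]$, the difference $k_t-k_{t_r}$ is an affine
function of the history up to $t_r$. By (E1), this function exceeds $r^{0.51}$ in
modulus on a set of real neurons of size $\lesssim r^{0.98}$. This count includes the
at most $rN$ neurons that do flip. Apply (E3) and Lemma~\ref{lem:memory} to this set of
histories. The other terms in $x(t)-x(t_r)-Y(t)$ are subgaussian with norm
$\lesssim r^{0.01}$. Thus, for each $t$,
\begin{equation}
\Prob\big[\text{marginal, no flip in }[t_r,t],\ |x(t)-x(t_r)-Y(t)|>r^{0.009}\big]
\le r^{1.07}.
\label{eq:fresh}
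\end{equation}
This event is independent of the rings after $t$. The probability that it occurs at
the start of some block containing a ring is therefore at most $t_*r^{1.07}$.

\emph{The system.} Declare the effective neuron killed at its first ring $t>t_r$ with
$x(\lfloor t\rfloor)<0$. This is the ring that causes its first flip after $t_r$. Let
$\hat r$ be the probability of being killed by $t_*$, and $\hat r\hat s(t)$ that of
being killed by $t$. Then
\[
\hat r\,\hat s'(t)=\Prob[\text{alive at }t,\ x(\lfloor t\rfloor)<0].
\]
By (E3) and Lemma~\ref{lem:osc}(iii), both $|\hat r/r-1|$ and
$|\hat s(t)-\bar s(\lfloor t\rfloor)|$ are $\lesssim r$. Define
$\mu(dx)=\hat r^{-1}\Prob[\text{marginal},\,x(t_r)\in dx]$. Our system consists of
$\mu$ and $\hat s$ for $r=\sqrt\ups$, with time counted from $t_r$.

\emph{Coupling.} Fix $t\in[t_r,t_*]$ and condition on the clock. Except with probability
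$\ups^3$, it has fewer than $\ups^{-2\eta}$ rings in $[t_r,t]$. Evaluate
$Y(\lfloor\cdot\rfloor)$ and $B(\hat s(\cdot))$ at these rings and at $t$. By
(\ref{eq:cov}), the two covariance matrices $\Sigma,\Sigma'$ differ by at most
$C\ups^{-2\eta}r^{0.01}$ in operator norm. We use the inequality
$\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}\le\|\Sigma-\Sigma'\|_{\rm op}^{1/2}$
\cite{bhatia}, and apply the two square roots to the same standard Gaussian vector.

Put $\lambda=r^{0.004}$. Together with (\ref{eq:fresh}), this coupling has the following
property for small $\eta$. Outside an event of probability $r^{1.05}$, a marginal neuron
that is still alive has $x$ within $\lambda/2$ of $x(t_r)+B(\hat s)$ at each of these
times.

\emph{Bounds on $\mu$.} Take $t=t_*$. Outside the exceptional event, a marginal neuron
with $x(t_r)+B(1)\le-1$ is killed or is unstable as in (\ref{eq:terminal}). Hence
$\int\Phi(-x-1)\,d\mu\le2$. We also have $\mu(\mathbb R)\le2/r$ and
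$e^{-x^2/2+2|x|}\le Ce^{4|x|}\Phi(-x-1)$. Splitting at $|x|=\sqrt{2\cL}$ gives
\begin{equation}
\int e^{-x^2/2+2|x|}\,d\mu\le e^{C\sqrt\cL}\le\ups^{-\eta}.
\label{eq:mubound}
\end{equation}

Everything so far holds for both values of $r$. Now take $r=\sqrt\ups$.
Lemma~\ref{lem:supply}(i) gives $\mu([\frac12,4])\ge\frac12\ups^\eta$.

By (\ref{eq:osc}), except with probability $\lesssim r^{1.08}$, a neuron with
$|x(t_r)|\le2$ was marginal at $t_{2r}$ and has not flipped since. Apply the coupling at
scale $2r$ with $t=t_r$, where the Brownian variance is close to $\frac12$. With
(\ref{eq:mubound}) at scale $2r$, it shows that $\mu(I)\le C\ups^{-\eta}\lambda$ for
every interval $I\subset[-2,2]$ of length at most $2\lambda$. For $|x|>2$ we use the
Gaussian density and (\ref{eq:mubound}) at scale $r$. Together these bounds give
\[
\int\Prob[|x+B(u)|\le\lambda]\,\mu(dx)\le C\ups^{-\eta}\lambda\qquad(0\le u\le1).
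\]

\emph{Comparison.} Suppose that the coupling succeeds, and that the Brownian particle is
outside $[-\lambda,\lambda]$ at the rings and at $t$. Then particle and neuron are killed
at the same ring, or both survive and have the same sign at $t$. Neurons that are not
marginal are covered by Lemma~\ref{lem:deep}. Hence
\[
|\hat s'(t)-V(t)|\le C(1+t_*)\ups^{-\eta}\lambda+r^{0.01}\le\delta/2 .
\]
The same comparison at $t_*$, with (\ref{eq:terminal}), gives $V(\tau)\le\delta$.
\end{proof}

\section{Analysis of the Diffusion Law}

\begin{proposition}\label{prop:nofreeze}
There are absolute constants $b,\delta_0>0$ such that no $(\delta,\delta^{-b})$-system
exists for $\delta\le\delta_0$.
\end{proposition}

We suppose that there is such a system, with $M=\delta^{-b}$, where first $b$ and then
$\delta$ are chosen small. The constants $C,c$ do not depend on $b$. The notation in this
proof is local. Put
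\[
r(t)=1-\hat s(t),\qquad I_k=\{t:2^{-k-1}<r(t)\le2^{-k}\},
\]
and let $n$ be the integer part of $\frac14\log_2(1/\delta)$. Let $\varphi_v$ be the
centred Gaussian density of variance $v$.

A particle that is negative at time $t$ has probability at least $\frac12$ of being
killed later or ending on the negative side. So $V(t)\le2(r(t)+M\delta+\delta)$. It
follows that
\begin{equation}
V\le3r,\qquad\hat s'\le4r\qquad\text{on }I_0,\ldots,I_n .
\label{eq:speed}
\end{equation}
The same reasoning gives $\mu((-\infty,4])\le C$.

Let $\nu(dt,dy)$ be the mass killed at time $t$ at position $-y$. Its time marginal is
$V\,dt$, which is within $M\delta$ of $d\hat s$ in total variation. With
$z=y/\sqrt{r(t)}$, define
\[
A_k=\int_{I_k}\frac{z\varphi_1(z)}r\,d\nu,\qquad
B_k=\int_{I_k}\frac{\min(z,1)}r\,d\nu,\qquad
S_j=\int x\varphi_1(x)\,d\mu+\sum_{k<j}A_k .
\]
For $k\le n$ we have $0\le A_k\le B_k\le C$. These quantities measure how far particles
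overshoot the threshold before they are killed. The nondecreasing sequence $2S_j$ plays
the role of the slope of the density at the threshold, on scale $2^{-j/2}$.

\subsection{A Sum Rule}

Choose a smooth $F$, supported in $(-1,0)$, with $\int F=0$ and $\int xF(x)\,dx=-1$. For
$a=2^{-j}$ let $u(r,\cdot)$ be the convolution of $\varphi_r$ with
$a^{-1}F(\cdot/\sqrt a)$. Along a particle that is not killed, $u(r(t),X_t)$ is a bounded
martingale. At time $\tau$ it vanishes on the positive side. Optional stopping gives
\[
\int u(1,x)\,d\mu=\int u(r,-y)\,d\nu+O(\delta/a).
\]
By Taylor's formula and (\ref{eq:system}), the left side is $-S_0+O(M\sqrt a)$. Since
$\int_0^\infty[\varphi_v(x)-\varphi_v(0)]\,dv=-|x|$, we also have
\[
\int u(r,0)\,d\nu=\int_0^{1/a}(\varphi_v*F)(0)\,dv+O(M\delta/a)
=-1+O(\sqrt a+M\delta/a).
\]
For $r>a$, the difference $u(r,\cdot)-\varphi_r'$ is $O(\sqrt a\,r^{-3/2})$, and its
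derivative is $O(\sqrt a\,r^{-2})$. Therefore
\[
u(r,-y)-u(r,0)=\frac{z\varphi_1(z)}r+O\Big(\sqrt{\frac ar}\,\frac{\min(z,1)}r\Big).
\]
For $r\le a$ the left side is $O(a^{-1}\min(z,1))$. Combining these estimates, we obtain
for $j\le n$
\begin{equation}
|1-S_j|\le C\sum_{k\le n}2^{-|k-j|/2}B_k+CM2^{-j/2}+C2^{j-n}.
\label{eq:sumrule}
\end{equation}
We take $b$ so small that $M\le2^{n/20}$. Then $|S_j|\le C$ for $n/10\le j\le n$. Since
$S_0\ge-C$, it follows that
\begin{equation}
\sum_{k<n}A_k\le C .
\label{eq:summable}
\end{equation}

\subsection{Slow Scales}

Call $k$ slow if $\hat s'\le r/2$ almost everywhere on $I_k$, and fast otherwise.

\begin{lemma}\label{lem:slow}
Suppose that all $k$ in $[k_1,k_2]\subset[n/10,n)$ are slow. For $j\in[k_1,k_2]$ put
$d(j)=\min(j-k_1,k_2-j)$. Then
\[
A_j+|1-S_j|\le C2^{-c\,d(j)}.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be smooth and nondecreasing, with $\chi(z)=0$ for $z\le\frac12$ and $\chi(z)=1$
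for $z\ge1$. Let $r(t)\Psi(t)$ be the integral of $\chi(-X_t/\sqrt{r(t)})$ over the living
particles. By (\ref{eq:speed}), $\Psi\le3$. On a slow scale, It\^o's formula gives
\[
\Psi'\le-\tfrac12\Psi+\frac Cr\,
\big(\text{living mass with }\tfrac12\le-X_t/\sqrt r\le1\big).
\]
The integral of the last term over $I_k$ is at most $CA_k$. A slow $I_k$ lasts at least
$2\log2$. Writing $\Psi_k$ for the value of $\Psi$ at the start of $I_k$, we get
\[
\Psi_{k+1}\le\tfrac12\Psi_k+CA_k,\qquad
B_k\le CA_k+\int_{I_k}\Psi\,dt\le CA_k+2\Psi_k .
\]
Insertion into (\ref{eq:sumrule}) yields
\begin{equation}
|1-S_j|\le C\sum_{k=k_1}^{k_2}2^{-|k-j|/2}A_k+C2^{-d(j)/2}.
\label{eq:closed}
\end{equation}
Put $w_k=2^{-\gamma|k-j|}$ with $0<\gamma\le\frac14$. We sum
$A_k=(S_{k+1}-1)-(S_k-1)$ by parts over $[k_1,k_2]$, and then use (\ref{eq:closed}):
\[
\sum_kw_kA_k\le C\gamma\sum_kw_k|1-S_k|+C2^{-\gamma d(j)}
\le C\gamma\sum_kw_kA_k+C2^{-\gamma d(j)}.
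\]
The constants do not depend on $\gamma$. For small $\gamma$ we can absorb the sum on the
right. Since $A_k\ge0$, this bounds $A_j$, and (\ref{eq:closed}) then bounds $|1-S_j|$.
\end{proof}

\subsection{Unavoidable Overshoots}

We now bound the $A_k$ from below. Put
$\kappa_v(y,x)=\varphi_v(x-y)-\varphi_v(x+y)$, which is nonnegative for $x,y\ge0$. The
density $p_t$ of living particles is the freely evolved initial measure minus the freely
evolved killed mass. So, for $x>0$,
\begin{equation}
p_t(x)\ge p_t(x)-p_t(-x)=\int\kappa_{\hat s(t)}(x_0,x)\,\mu(dx_0)
+\int_{t'<t}\kappa_{r(t')-r(t)}(y,x)\,\nu(dt',dy).
\label{eq:density}
\end{equation}
This formula and the next lemma also apply to the subpopulation that starts in
$[\frac12,4]$, with the same $\hat s$.

Say that $t$ has advance $\ell$ if $\hat s$ increases by at least $\ell r(t)$ on
$[t,\min(t+1,\tau)]$.

\begin{lemma}\label{lem:over}
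Let $k\le n-2$, and let $t\in I_k$ have advance $\ell\le\frac18$. If $p_t(x)\ge\lambda x$
for $0<x\le\sqrt{r(t)}$, then killings with $z\le1$ contribute at least
$c\lambda\ell^{5/2}$ to $A_k+A_{k+1}$.
\end{lemma}

\begin{proof}
Write $r=r(t)$. Let $t'$ and $t''$ be the first times at which $\hat s$ has increased by
$\ell r/2$ and $\ell r$. By (\ref{eq:speed}), $t''-t'\ge\ell/8$. The living mass in
$(0,\sqrt{\ell r}\,]$ at time $t$ is at least $\lambda\ell r/2$. By Brownian scaling, a
fraction $c$ of it stays in $[-2\sqrt{\ell r},-\sqrt{\ell r}\,]$ throughout $[t',t'']$.
Independently, the first ring after $t$ falls in $[t',t'']$ with probability at least
$c\ell$. These particles are killed in $I_k\cup I_{k+1}$, with $\sqrt\ell\le z\le1$.
\end{proof}

Every fast $I_k$ with $k\le n$ contains a time with advance $1/20$. Indeed, it contains a
time with $V\ge r/3$. A negative particle spends on average at least half of the next unit
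of time on the negative side. It is thus killed in that unit with probability at least
$(1-e^{-1})/2$. If less than a unit of time remains, the assertion is trivial.

\begin{proof}[Proof of Proposition~\ref{prop:nofreeze}]
\emph{Most scales are slow.} Let $A_k'$ be the contribution to $A_k$ of killings with
$z\le1$ in the subpopulation that starts in $[\frac12,4]$. Put
$\Sigma_k=\mu([\frac12,4])+\sum_{l<k}A_l'$. By (\ref{eq:summable}),
$1/M\le\Sigma_k\le C$ for $k\le n$.

For $x,y\le C\sqrt v$ we have $\kappa_v(y,x)\ge cxyv^{-3/2}$. Hence, for $t\in I_k$ with
$k\ge1$, formula (\ref{eq:density}) bounds the density of the subpopulation below by
$c\Sigma_{k-1}x$ on $(0,\sqrt{r(t)}\,]$. If $k\le n-2$ is fast, Lemma~\ref{lem:over} gives
$\Sigma_{k+2}\ge(1+c)\Sigma_{k-1}$. The number of fast scales below $n$ is therefore at
most $C\log M+C\le Cbn+C$.

For small $b$, the interval $[n/10,n/5]$ then contains a run of slow scales of any
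prescribed constant length. Lemma~\ref{lem:slow} gives an index $j_1$ in this interval
with $S_{j_1}\ge\frac12$.

\emph{Only boundedly many later scales are fast.} Let $t\in I_k$ with $n/4\le k\le n$.
Write $r=r(t)$, and let $0<x\le\sqrt r$. For $r'>2^{-j_1}$, Taylor's formula gives
\[
\kappa_{r'-r}(y,x)=2x\big[-\varphi_{r'}'(y)+O(r/r'^2)\big].
\]
The first integral in (\ref{eq:density}) is likewise $2x[S_0+O(Mr)]$. Dropping the
nonnegative contribution of $r'\le2^{-j_1}$, we find
\begin{equation}
p_t(x)\ge2x\big[S_{j_1}-C2^{j_1}r-CMr\big]\ge x/2 .
\label{eq:slope}
\end{equation}
By Lemma~\ref{lem:over}, each fast $k\in[n/4,n-2]$ has $A_k+A_{k+1}\ge c$. By
(\ref{eq:summable}) there are at most $C$ such $k$.

\emph{The contradiction.} The interval $[n/4,n-2]$ thus contains a run of $cn$ slow scales.
At its midpoint $j$, Lemma~\ref{lem:slow} gives $A_j+A_{j+1}\le C2^{-cn}$. On the other
hand $I_j$ lasts at most $M$, so it contains a time with advance $1/(8M)$. By
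(\ref{eq:slope}) and Lemma~\ref{lem:over}, $A_j+A_{j+1}\ge cM^{-5/2}$. Since
$M\le2^{4b(n+1)}$, the two bounds are incompatible for small $b$ and large $n$.
\end{proof}

\subsection{Application to the Convergence Time}

Choose $\eta\le b/1000$, small enough for Section 4, and then choose $\alpha_0$ and $K_1$.
Propositions~\ref{prop:diffusion} and \ref{prop:nofreeze} together exclude
(\ref{eq:freeze}). So, on a single event whose probability tends to one,
\[
U(t)\ge\ups\qquad\text{whenever}\quad 1/T\le\ups\le e^{-K_1/\alpha}
\quad\text{and}\quad t\le\ups^{-\eta}.
\]
The range of $\ups$ is nonempty as soon as $\alpha\ge10^6K_1/\log N$. For $t\le T^\eta$ we
take $\ups=\min\{e^{-K_1/\alpha},t^{-1/\eta}\}$. This gives (\ref{eq:main}), with
$c=\eta/10^6$ and any $K\ge\max(10^6K_1,1/\eta)$. In particular the state at time $N^c$ is
not a fixed point. The other assertions of the theorem were proved in Section 2.\qed

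\section{Discussion}

For the zero temperature Hebbian network with self-interactions, started near a pattern,
the convergence time changes from logarithmic to polynomial when $p$ is of order
$N/\log N$. It remains polynomial up to a small extensive load. The change occurs while
$p/N\to0$, where the limiting overlap does not reveal it. At fixed small $\alpha$ the
network has two widely separated time scales. Accurate recall takes a time independent of
$N$, whereas reaching a fixed point takes a power of $N$.

The proof also indicates why this is hard to see numerically. The slow stage is established
only once the fraction of unstable neurons is exponentially small in $1/\alpha$. At a given
small load, a network needs $N\ge e^{K/\alpha}$ to be in the range of part (b).

Three questions remain open. First, our exponents are not sharp. The expansion in \cite{sob}
suggests that $U(t)$ decays as $t^{-2}$, which we have not proved. Second, the small load is
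needed to supply marginal neurons, and we do not treat the whole retrieval phase. Third, the
self-interaction is what makes repeated flips rare on small scales, through
Lemma~\ref{lem:osc}(iii). For $J_{ii}=0$ the fields of marginal neurons need not be Brownian,
and a different argument would be required.

\end{document}
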